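# Three Factors at Most: When Can the Perception Tunnel Hold for All Fermi Questions?

Claude

*Autonomous unpublished manuscript*

## Abstract

The perception-tunnel theory attributes the overconfidence of large language models (LLMs) to reasoning inside a random quantile window of their belief. It is stated for one question at a time, yet products and ratios of Fermi quantities are again Fermi quantities. We ask whether one perceived joint distribution of $d$ quantities can produce the postulated window for all of these questions. We prove that this is possible for two or three quantities and impossible for four or more. When it is possible, every question has the same perception size, and the convex hull of the belief's support is an ellipsoid. Gaussian beliefs and independent factors therefore fail already for $d=2$. We characterize all admissible beliefs, and for perception sizes up to $1/2$ we list them explicitly.

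## 1 Introduction

Epstein et al. (2025) found that nominal 99% intervals reported by LLMs on Fermi questions contain the answer about 65% of the time. Their explanation is the *perception tunnel*. Each question has a size $\beta\in(0,1]$, and a query sees only the part of the belief between the quantiles $I$ and $I+\beta$, where $I\sim\mathrm{Unif}([0,1-\beta])$. From this hypothesis they derive a consistent estimator of the hidden tails.

Fermi questions are not isolated. A model that has pictured the number of ants on Earth and the mass of an ant has also pictured the mass of all ants. If a tunnel describes how the model sees the world during a query, the windows for these three questions should come from one joint distribution. **For how many quantities, and for which beliefs, is this possible?** The answer starts from Archimedes' theorem that every projection of the uniform measure on a sphere in $\mathbb R^3$ is uniform.

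**Contributions.** (1) A proof that joint tunnels exist only up to dimension three, with no smoothness, symmetry or moment assumptions; (2) a necessary and sufficient condition on the belief, for every perception size; (3) an explicit two-parameter list of the admissible beliefs when $\beta\le1/2$; (4) a formula for the perceived distribution, which in dimension three is a Brownian hitting law.

## 2 Method

### Joint tunnels

Let $d\ge2$, and let $Y\in\mathbb R^d$ hold the base-10 exponents of $d$ quantities. The belief is the law $F$ of $Y$. A *question* is a vector $\theta\ne0$. Its answer $\theta\cdot Y$ is the exponent of a product of powers of the quantities.

For a measure $\mu$, write $\mu_\theta$ for its image under $y\mapsto\theta\cdot y$. As in Theorem 1 of Epstein et al., we assume that each $F_\theta$ is atomless and that its support is an interval, possibly unbounded. We call such an $F$ *regular*. The quantile function $Q_\theta$ of $F_\theta$ is then continuous and strictly increasing on $(0,1)$. The *window* $[i,i+\beta]$ of $F_\theta$ is the image of $\mathrm{Unif}([i,i+\beta])$ under $Q_\theta$.

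**Definition (Joint Tunnel).** A joint tunnel for $F$ is a random probability measure $G$ on $\mathbb R^d$ with the following property. For each question $\theta$ there is a constant $\beta(\theta)\in(0,1]$ such that $G_\theta$ is almost surely the window $[I(\theta),I(\theta)+\beta(\theta)]$ of $F_\theta$, where $I(\theta)\sim\mathrm{Unif}([0,1-\beta(\theta)])$. It is *trivial* if $\beta\equiv1$.

The locations $I(\theta)$ may be dependent in any way, and $G$ need not be a conditional law of $F$. The definition is invariant under invertible affine maps.

### The Archimedean example

Let $F=\sigma$, the uniform law on the unit sphere in $\mathbb R^3$. Draw $Z\sim\sigma$, and let $\sigma^{Z,\beta}$ be uniform on the sphere with center $(1-\beta)Z$ and radius $\beta$. For unit $\theta$, its projection is uniform on $(1-\beta)\,\theta\cdot Z+[-\beta,\beta]$, and $\theta\cdot Z$ is uniform on $[-1,1]$. Thus $\sigma^{Z,\beta}$ is a joint tunnel. Dropping a coordinate gives an example with $d=2$.

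## 3 Literature Review

Kalyan et al. (2021) studied the decomposition of Fermi problems into related quantities. Paleka et al. (2025) and Kotawala (2026) study the coherence of LLM probabilities across related questions. Our question is whether a proposed model of their errors can itself be coherent. We know of no earlier treatment of it.

The closest mathematical work concerns projections of measures. A spherically symmetric law with uniform projections exists only for $d\le3$ (see Perlman and Wellner 2011). Our dimension bound requires neither symmetry nor a prescribed shape of the projections. Boman (2021; see also Agranovsky et al. 2022, Section 7) showed that the Radon transform of a nonzero compactly supported distribution can be carried by the tangent planes of a convex body only if the body is an ellipsoid. Hägg (2026) obtained an ellipse criterion for the planar interior Radon problem. Like these authors, we use the fact that moments of projections are polynomial in the direction, and we borrow Boman's device of solving for endpoints as rational functions. Here both measures and the function $\beta(\theta)$ are unknown, and positivity determines the answer.

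Two further tools are known. Lemma 3 is a version of the description of the cohomology of a complete graph by Guillemin and Zara (2003). Sweeping a point mass onto a ball by inversion is due to Kelvin and M. Riesz (see Landkof 1972). We include proofs of both.

## 4 Results

### The dimension bound

**Theorem 1 (At Most Three Factors).** *Let a regular $F$ on $\mathbb R^d$, $d\ge2$, have a nontrivial joint tunnel $G$. Then:*

1. *$d\le3$;*
2. *$\beta(\theta)$ does not depend on $\theta$;*
3. *the convex hulls of the supports of $F$ and, almost surely, of $G$ are ellipsoids;*
4. *$F$ and $\beta$ determine the law of $G$.*

The Archimedean example shows that the bound is sharp for every $\beta\in(0,1)$. Integer exponents already suffice for these conclusions if their sizes $\beta(\theta)$ are bounded away from zero, because the continuity argument of Lemma 1 then supplies the remaining questions.

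### The admissible beliefs

For $\kappa\in\mathbb R$, let $S$ solve $\ddot S=\kappa S$ with $S(0)=0$ and $\dot S(0)=1$. Put $C=\dot S$ and $T(z)=\int_0^zS$.

**Theorem 2 (Characterization by Tails).** *Let $d\in\{2,3\}$, $\beta\in(0,1)$ and $\rho=(1-\beta)/\beta$. A regular $F$ has a joint tunnel of size $\beta$ if and only if, after an invertible affine change of coordinates,*

$$
Q_\theta\Big(\frac{1+\beta(z\pm1)}2\Big)=\theta\cdot y_0+\lambda\,t_\theta(z)\pm\dot t_\theta(z),\qquad t_\theta=|\theta|\,S+(\theta\cdot w)\,T, \tag{1}
$$

*for all $\theta\neq0$ and $|z|<\rho$. Here $\kappa,\lambda\in\mathbb R$ and $y_0,w\in\mathbb R^d$ are constants, with $\kappa\ge|w|^2$ required when $d=3$.*

Condition (1) fixes the two tails of mass $1-\beta$. If $\beta\le1/2$, these tails cover the whole distribution. For $c\ge0$ and $\eta\in\mathbb R^d$, define

$$
\Delta_{c,\eta}(\theta,x)=|\theta|^2-x^2+(cx+\theta\cdot\eta)^2 .
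$$

**Theorem 3 (Complete List).** *Let $d\in\{2,3\}$. Whenever $c^2-|\eta|^2\ge d-2$, there is a law $F^{c,\eta}$ on $\mathbb R^d$ whose projections have densities proportional to $\Delta_{c,\eta}(\theta,x)^{-1/2}$ on $|x|<|\theta|$. It has a joint tunnel of every size. Conversely, every regular law with a joint tunnel of size $\beta\le1/2$ is an invertible affine image of one of these.*

The pair $(c,\eta)=(1,0)$ is the Archimedean example. For $d=2$, the pair $(0,0)$ is the uniform law on a circle.

For $\beta>1/2$, the admissible beliefs form an infinite-dimensional family. Take $r\in(1/2,1)$, $\omega\in(0,1)$, and any law $N$ on the ball $\{|y|\le 2r-1\}$ in $\mathbb R^3$ that vanishes on planes. This ball lies inside the sphere of every $\sigma^{Z,r}$. Hence $\omega\sigma+(1-\omega)N$ has the joint tunnel $(\omega r\,\sigma^{Z,r}+(1-\omega)N)/\beta$, with $\beta=1-\omega(1-r)$.

**Corollary 1 (Familiar Beliefs Fail).** *A regular $F$ with independent coordinates, or with a bounded density, has no nontrivial joint tunnel for any $d\geq2$.*

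Indeed, a product of intervals is not an ellipsoid. Also, (1) makes $Q_\theta$ Lipschitz near $1$, so a cap of height $\varepsilon$ of the ellipsoid has mass at least of order $\varepsilon$. Its volume is only $O(\varepsilon^{(d+1)/2})$.

## 5 Theory of Joint Perception

The perceived law is determined by its ellipsoid $K$. Choose coordinates in which $K$ is the closed unit ball of $\mathbb R^d$, $d\in\{2,3\}$. Let $W$ be the projection of $\sigma$ to $\mathbb R^d$. Its potential $\int|x-\xi|^{-1}W(d\xi)$ equals a constant $u_0$ on $K$.

For $y\in K$, put $H^y=\delta_y$. For $y\notin K$, let $H^y$ be the image of $W(d\xi)/(u_0|\xi-y|)$ under the inversion with center $y$ and radius $\sqrt{|y|^2-1}$. Throughout, a *form* is a homogeneous polynomial.

**Proposition 1 (Perception by Sweeping).** *Let $F$ be a compactly supported law. Suppose that $\int_{[-|\theta|,|\theta|]}x^k\,dF_\theta(x)$ is a form of degree $k$ in $\theta$ for every $k\ge0$. Let $H=\int H^y\,dF(y)$. Then each $H_\theta$ is the restriction of $F_\theta$ to $[-|\theta|,|\theta|]$.*

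By Theorem 1, almost every realization of a nontrivial joint tunnel satisfies this hypothesis, so $G=H/\beta$ by the Cramér–Wold theorem. When $d=3$ and $y\notin K$, the measure $H^y$ is the exterior Poisson kernel $(|y|^2-1)|\xi-y|^{-3}\sigma(d\xi)$. Thus a Brownian motion started from $F$ hits $K$ with probability $\beta$, and $G$ is the conditional law of the hitting point.

The estimator of Epstein et al., which takes the $p$-quantile of reported $p$-quantiles, can remain valid where the theory cannot hold. For any regular $F$ in any dimension, fix $r\in(0,1)$, draw $Z\sim F$, and let the model perceive the image of $F$ under $y\mapsto(1-r)Z+ry$. It reports the $p$-quantile $(1-r)\,\theta\cdot Z+rQ_\theta(p)$, whose own $p$-quantile is exactly $Q_\theta(p)$.

## 6 Conclusion

A single perceived distribution can produce perception tunnels for all products of at most three quantities, and only for the beliefs in Theorem 2. In every other case, exact tunnels require a perception that depends on the question being asked. These results concern the exact theory. We do not quantify how closely it can be approximated.

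## A Proofs and additional theory

### A.1 Preliminaries

**Lemma 1.** *For a joint tunnel, $\beta$ is continuous. Almost surely, $G_\theta$ is a window of size $\beta(\theta)$ for all $\theta$ at once, with $I(\theta)$ continuous. A nontrivial joint tunnel almost surely has compact support.*

*Proof.* View $F_\theta$ as a distribution function. The map $(\theta,y)\mapsto F_\theta(\theta\cdot y)$ is continuous, since $F_\theta$ is atomless and weakly continuous in $\theta$. So the image $J_\theta$ of $G$ under $y\mapsto F_\theta(\theta\cdot y)$ is weakly continuous in $\theta$.

The law $G_\theta$ is the window $[i,i+\beta]$ exactly when $J_\theta$ is uniform on that interval. Hence $\beta(\theta)^2=12\,\mathbb E\operatorname{Var}(J_\theta)$ is continuous, and the window property passes from a countable dense set to all $\theta$. The location is the mean of $J_\theta$ minus $\beta(\theta)/2$, so it is continuous too.

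If the open set $\{\beta<1\}$ is nonempty, it contains a basis. In those directions $0<I<1-\beta$ almost surely, so the windows are bounded. ∎

Let $M$ be the mean of a nontrivial $G$. For a question with $\beta<1$, put $\rho=(1-\beta)/\beta$ and write $I=(1+\beta(z-1))/2$, so that $z\sim\mathrm{Unif}([-\rho,\rho])$. Let $a(z)<b(z)$ be the endpoints of the window, $m_k(z)$ its $k$th moment, and $t=m_1$. We suppress $\theta$ and use dots for derivatives in $z$. Then

$$
\dot m_k=\tfrac12(b^k-a^k),\qquad \dot t=\tfrac12(b-a)>0. \tag{2}
$$

If $F$ has compact support and $\mu_k=\int_0^1Q_\theta^k$, splitting this integral at $\beta$ or at $1-\beta$ gives

$$
(1+\rho)\mu_k=m_k(-\rho)+\rho\,\mathbb E b^k=m_k(\rho)+\rho\,\mathbb E a^k. \tag{3}
$$

Averaging the two expressions yields

$$
(1+\rho)\mu_k=\bar m_k+\rho\tau_k,\qquad \bar m_k=\tfrac12\big(m_k(\rho)+m_k(-\rho)\big),\quad \tau_k=\tfrac12\mathbb E(a^k+b^k). \tag{4}
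$$

**Lemma 2.** *A nontrivial joint tunnel has $\beta(\theta)<1$ for every $\theta$.*

*Proof.* Otherwise, projecting onto two questions, we may assume $d=2$ and $\beta(1,0)<1=\beta(0,1)$. By Lemma 1, the support of $F_{(0,1)}=G_{(0,1)}$ is bounded. Normalize it to $[-1,1]$.

By (2), $\theta\cdot M$ is almost surely constant exactly when $\beta(\theta)=1$. Thus $M_2$ is constant and $\beta<1$ on the half-plane $\theta_1>0$. There $z(\theta)$ is uniform and is an increasing function of $M_1$. So almost surely $z(\theta)=\rho(\theta)U$ throughout the half-plane, for a single $U\sim\mathrm{Unif}([-1,1])$.

For the dense set of values $u\in(-1,1)$ taken on this event, $\theta\mapsto m_k(\rho u)$ is a form of degree $k$. Pointwise limits of such forms are forms. The same therefore holds for every $u$, and for the $u$-derivative $\rho(b^k-a^k)/2$.

Fix $u$ in the dense set. Then $a,b$ are the endpoints of the projections of a compact set, so they tend to $-1,1$ as $\theta\to(0,1)$. Put $h=(b-a)/2$. The linear form $\rho h$ is positive on the half-plane, so it equals $\gamma\theta_1$ with $\gamma>0$. Letting $\theta\to(0,1)$ shows that $\gamma=\lim\rho/\theta_1$. Hence neither $\gamma$ nor $h$ depends on $u$.

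The forms for $k=2,3$ are $\gamma\theta_1(a+b)$ and $\gamma\theta_1(a^2+ab+b^2)$, and they vanish when $\theta_1=0$. Therefore $a+b$ is a linear form vanishing at $(0,1)$, and $h^2$ is a positive definite quadratic form. We obtain $a,b=\xi(u)\theta_1\mp h$, and by continuity this holds for every $u$.

Since $a\le Q_\theta(1-\beta)$ and $b\ge Q_\theta(\beta)$, the function $\xi$ is bounded. So $F$ has compact support, and $m_2(-\rho)$ is a form. Multiplying (3) by $h$ gives

$$
(h+\gamma\theta_1)\mu_2=h\,m_2(-\rho)+\gamma\theta_1\big(\theta_1^2\,\mathbb E\xi^2+2\theta_1h\,\mathbb E\xi+h^2\big).
$$

The function $h$ is not rational, so the polynomial parts agree: $\mu_2=\theta_1^2\,\mathbb E\xi^2+h^2$. At $\theta=(0,1)$, this says that an atomless law on $[-1,1]$ has second moment $1$, a contradiction. ∎

**Lemma 3.** *Let $x_0,x_1,\ldots\in\mathbb R^d$ be distinct, with no three collinear. Let $p_j$ be forms of degree $k$ such that $p_i(\theta)=p_j(\theta)$ whenever $\theta\cdot x_i=\theta\cdot x_j$. Then some form $P$ of degree $k$ on $\mathbb R^{d+1}$ satisfies $p_j(\theta)=P(\theta,\theta\cdot x_j)$ for all $j$.*

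*Proof.* The case $k=0$ is immediate. For $k,j\ge1$, we can factor $p_j-p_0=(\theta\cdot(x_j-x_0))\,\tilde p_j$. On the hyperplane $\theta\cdot x_i=\theta\cdot x_j$, the two linear factors agree. They do not vanish identically there, since $x_0,x_i,x_j$ are not collinear. So $\tilde p_i=\tilde p_j$ on it. Induction gives a form $\tilde P$ for the $\tilde p_j$, and we take $P(\theta,t)=p_0(\theta)+(t-\theta\cdot x_0)\tilde P(\theta,t)$. ∎

### A.2 Quadratic families

A *quadratic family* is a collection of smooth, strictly increasing functions $R_\theta$ on $[-r,r]$ such that $R_\theta(0)$ is linear in $\theta$ and $\dot R_\theta^2=D(\theta,R_\theta)$ for a quadratic form $D$ on $\mathbb R^{d+1}$. A law $\mu$ *realizes* it if each $\mu_\theta$ is the image of $\mathrm{Unif}([-r,r])$ under $R_\theta$. Affine changes of coordinates preserve these notions and change $D$ by an invertible linear substitution.

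**Lemma 4.** *Let $d\in\{2,3\}$.*

*(a) In suitable affine coordinates, the laws of a quadratic family have densities proportional to $\Delta_{c,\eta}^{-1/2}$ on $|x|<|\theta|$, where $c\ge|\eta|$. Every such pair occurs.*

*(b) The family is realized by a law if and only if $c^2-|\eta|^2\ge d-2$. This always holds for $d=2$, and is equivalent to $D\ge0$ for $d=3$.*

*Proof.* (a) Rescale to $r=1$ and write $D=\kappa x^2+2(\theta\cdot v)x+D(\theta,0)$. Differentiation gives $\ddot R=\kappa R+\theta\cdot v$, so

$$
R=R(0)+\dot R(0)S+\ddot R(0)T.
$$

Here $R(0)$ and $\ddot R(0)$ are linear in $\theta$, and $\dot R(0)^2$ is a quadratic form. From $R(z)-R(-z)=2\dot R(0)S(z)$ we get $\dot R(0)>0$ and $S>0$ on $(0,1]$. We can therefore choose coordinates with $R(\pm1)=\pm|\theta|$.

Set $c=C(1)$ and $\theta\cdot\eta=S(1)^2\ddot R(0)$. Then $S(1)\dot R(\pm1)=c|\theta|\pm\theta\cdot\eta\ge0$, so $c\ge|\eta|$. As polynomials in $x$, the forms $S(1)^2D$ and $\Delta_{c,\eta}$ agree at $\pm|\theta|$ and share the quadratic coefficient $\kappa S(1)^2=c^2-1$. They are thus equal. The density of $R(z)$ is $\frac12S(1)\Delta_{c,\eta}^{-1/2}$, with a normalizing constant independent of $\theta$.

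Conversely, given $c\ge|\eta|$, choose $\kappa\ge-\pi^2/4$ with $C(1)=c$ and set

$$
R=|\theta|\,S/S(1)+(\theta\cdot\eta)\,(T-T(1))/S(1)^2 .
$$

This is strictly increasing because $(C/S)'=-S^{-2}<0$ on $(0,1]$. It solves an equation $\ddot R=\kappa R+\theta\cdot v$. Evaluating the conserved quantity $\dot R^2-\kappa R^2-2(\theta\cdot v)R$ at $0$ shows that it is a quadratic family.

(b) Let $f=\Delta_{c,\eta}^{-1/2}\mathbf 1\{|x|<|\theta|\}$. For a finite measure $\mu$ on the closed unit ball, let $\tilde\mu$ be the image of $d\theta\otimes\mu(dy)$ under $(\theta,y)\mapsto(\theta,\theta\cdot y)$. By weak continuity in $\theta$, the pair $(c,\eta)$ is realizable exactly when $\tilde\mu=f\,d\theta\,dx$ for some such $\mu$.

Consider a linear map preserving $|\theta|^2-x^2$. It permutes the hyperplanes $\{x=\theta\cdot y\}$ with $|y|\le1$, since these are the hyperplanes on which the form is nonnegative. It multiplies their measures $d\theta$ by a positive continuous function of $y$. Hence it sends $\tilde\mu$ to another measure of the same type. It also preserves volume, and it changes $f$ only by a Lorentz transformation of $(c,\eta)$. If $c>|\eta|$, we may therefore replace $(c,\eta)$ by $(\sqrt{c^2-|\eta|^2},0)$.

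Suppose $\eta=0$, so that $f=(1+(c^2-1)x^2)^{-1/2}$ on $(-1,1)$ for unit $\theta$. For $d=3$, a realizing law is rotation invariant by Cramér–Wold, hence a mixture of spheres. By Archimedes' theorem, it exists exactly when $f$ is a mixture of centered uniform densities. This means $f$ is nonincreasing in $|x|$, that is, $c\ge1$.

For $d=2$ and $c>0$, take the density

$$
\frac{c}{\pi\,(1+(c^2-1)|y|^2)\sqrt{1-|y|^2}},\qquad |y|<1.
$$

Put $A=1+(c^2-1)x^2$ and substitute $y=(x,\sqrt{1-x^2}\sin\varphi)$. The projection has density

$$
\frac c\pi\int_{-\pi/2}^{\pi/2}\frac{d\varphi}{A\cos^2\varphi+c^2\sin^2\varphi}=A^{-1/2}.
$$

It remains to treat $c=|\eta|$. The realizable pairs form a closed set, by weak compactness and the explicit formula for $R$. This settles $d=2$. For $d=3$, the Lorentz orbit of such a pair has the unrealizable pair $(0,0)$ in its closure, so the pair is unrealizable.

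Finally, $\min_\theta\Delta_{c,\eta}(\theta,1)=c^2/(1+|\eta|^2)-1$. Hence $D\ge0$ exactly when $c^2-|\eta|^2\ge1$. ∎

### A.3 Proof of Theorem 1

**Step 1: Moments are polynomials in the mean.** By Lemma 2 and (2), every $\theta\cdot M$ is atomless. So the law $\nu$ of $M$ vanishes on hyperplanes. Take independent copies $G^0,G^1,\ldots$ of $G$. Fix an outcome in which all satisfy Lemma 1 and their means are distinct, dense in the support of $\nu$, and have no three collinear.

Two windows of $F_\theta$ with the same size and mean coincide. Lemma 3 therefore applies to the forms $\int(\theta\cdot y)^k\,dG^j(y)$. By density and continuity, there are forms $P_k$ with

$$
m_k(z)=P_k(\theta,t(z))\qquad\text{for all }\theta\ne0,\ |z|<\rho(\theta).
$$

Differentiating and using (2) gives $a+b=\partial_tP_2$ and $a^2+ab+b^2=\partial_tP_3$. With the linear form $\ell=\partial_tP_2/2$ and the quadratic form $q=\partial_tP_3-3\ell^2$, this reads

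$$
a,b=\ell(\theta,t)\mp\dot t,\qquad \dot t^2=q(\theta,t)=\kappa t^2+2(\theta\cdot w)t+q(\theta,0). \tag{5}
$$

Since $\dot t>0$, the function $t$ is smooth and $\ddot t=\kappa t+\theta\cdot w$. Thus

$$
t=t(0)\,C+\dot t(0)\,S+(\theta\cdot w)\,T. \tag{6}
$$

In particular, $t,a,b$ are bounded for each $\theta$, so $F$ and $\nu$ have compact support. All these identities extend to $z=\pm\rho$, where still $\dot t=(b-a)/2>0$.

**Step 2: The dimension.** By (5), the upper endpoint of the support of $G_\theta$ is

$$
\ell(\theta,\theta\cdot M)+\sqrt{q(\theta,\theta\cdot M)}.
$$

This is a linear form plus the square root of a positive definite form, so it is the support function of an ellipsoid $K$.

By Fubini's theorem, we can fix a realization with $|z(\theta)|<\rho(\theta)$ for almost every $\theta$. Choose coordinates in which its $K$ is the unit ball. Smoothness of $b$ makes $Q_\theta$ Lipschitz on $[\beta,1]$. Hence, for almost every unit $\theta$,

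$$
\liminf_{\varepsilon\downarrow0}\ \varepsilon^{-1}G\{y:\theta\cdot y\ge1-\varepsilon\}>0.
$$

For each $y\in K$, however, the unit vectors with $\theta\cdot y\ge1-\varepsilon$ have surface measure $O(\varepsilon^{(d-1)/2})$, uniformly in $y$. Integrating over $\theta$ and applying Fatou's lemma forces $d\le3$.

**Step 3: The size is constant.** Let $t_\pm=t(\pm\rho)$ and $A_\pm=\dot t(\pm\rho)/(2\rho)>0$. Averaging the derivative of $t^k\dot t$ over $z$ gives

$$
s_k:=A_+t_+^k-A_-t_-^k=\mathbb E\big[kt^{k-1}q(\theta,t)+t^k(\kappa t+\theta\cdot w)\big].
$$

This is a polynomial in $\theta$, because $t(z)=\theta\cdot M$. The equations

$$
s_{k+2}=(t_++t_-)s_{k+1}-t_+t_-s_k,\qquad k=0,1,
$$

can be solved for $t_++t_-$ and $t_+t_-$, since $s_1^2-s_0s_2=A_+A_-(t_+-t_-)^2>0$. Every symmetric polynomial in $t_\pm$ is thus rational in $\theta$, and so is $\bar m_k$. Also, $\mu_k$ is a polynomial, and so is $\tau_k$ by (5).

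If $\tau_k\equiv\mu_k$ for every $k$, then each $F_\theta$ is the equal mixture of its windows $[0,1-\beta]$ and $[\beta,1]$. This forces $\beta\equiv1/2$. Otherwise, (4) gives $\rho=(\mu_k-\bar m_k)/(\tau_k-\mu_k)$ for some $k$, so $\rho$ is a rational function on a dense open set. There are two cases.

If $\kappa\ne0$, then (6) gives

$$
\frac{C(\rho)}{S(\rho)}=\frac{\dot t(\rho)+\dot t(-\rho)}{t_+-t_-}=2\rho\,\frac{2s_1-(t_++t_-)s_0}{(t_+-t_-)^2},
$$

which is rational in $\theta$. Were $\rho$ nonconstant, we could restrict to a segment on which it varies. Two rational functions of one variable are algebraically dependent, so $C/S$ would be an algebraic function. This is impossible, since $C/S$ has infinitely many complex poles.

If $\kappa=0$, then $t=t(0)+\dot t(0)z+(\theta\cdot w)z^2/2$. Let $V=\operatorname{Var}(\theta\cdot M)$ and $\bar q=\mathbb E\,q(\theta,\theta\cdot M)$, both polynomials in $\theta$. We compute

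$$
V=\dot t(0)^2\rho^2/3+(\theta\cdot w)^2\rho^4/45,\qquad \bar q=\dot t(0)^2+(\theta\cdot w)^2\rho^2/3.
$$

Hence $45V=15\bar q\rho^2-4(\theta\cdot w)^2\rho^4$. If $\rho=N_1/N_2$ in lowest terms, it follows that $N_1^2$ divides $V$. As $V$ is a positive definite quadratic form in at least two variables, $N_1$ is constant. The function $\rho$ is positive, continuous and scale invariant, so it is bounded away from zero. Thus $N_2$ is bounded, and is constant too.

**Step 4: Normal form and uniqueness.** Averaging (6) shows that $t(0)S(\rho)/\rho$ is linear in $\theta$. Since $t_+>t_-$ implies $S(\rho)>0$, the function $t(0)$ is linear. Translate so that $t(0)=0$, and change coordinates linearly so that the positive definite form $\dot t(0)^2=q(\theta,0)$ is $|\theta|^2$. Writing $\ell=\theta\cdot y_0+\lambda t$, equations (5) and (6) become (1).

The upper endpoint $b(\rho)$ of the support of $F_\theta$ is now a linear form plus $(\lambda S(\rho)+C(\rho))|\theta|$. So the convex hull of the support of $F$ is a ball in these coordinates.

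Finally, $F$ and $\beta$ determine the law of each $\theta\cdot M$, and they determine each $G_\theta$ as a function of $\theta\cdot M$. By Cramér–Wold, they determine $\nu$, and they determine $G$ as a function of $M$. ∎

### A.4 Proof of Proposition 1

When $d=2$, identify $S^1$ with the equator of $S^2$. Let $L_n$ be the Legendre polynomial and $\Psi$ a spherical harmonic of degree $n$ on $S^2$. The Funk–Hecke formula states that, for unit $\theta$ and bounded measurable $g$,

$$
\int g(\theta\cdot\xi)\Psi(\xi)\,d\sigma(\xi)=\tfrac12\Psi(\theta)\int_{-1}^1gL_n .
$$

Let $\phi$ be the projection of $\Psi\sigma$ to $\mathbb R^d$. Then $\phi_\theta$ has density $\frac12\Psi(\theta)L_n$ on $[-1,1]$. We claim that, for a constant $c_d>0$ and all $y\in\mathbb R^d$,

$$
\int\frac{d\phi(\xi)}{|y-\xi|}=c_d\int_{S^{d-1}}\Psi(\theta)L_n(\theta\cdot y)\,\mathbf 1\{|\theta\cdot y|\le1\}\,d\theta. \tag{7}
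$$

To see this, compute the limit of $\varepsilon^{-1}\int\phi\{\xi:|\theta\cdot(\xi-y)|<\varepsilon\}\,d\theta$ in two ways. The bounded densities of $\phi_\theta$ give a multiple of the right side. On the other hand, $\varepsilon^{-1}\int\mathbf 1\{|\theta\cdot u|<\varepsilon\}\,d\theta$ tends to a constant times $|u|^{-1}$ and is bounded by another such multiple. Fatou's lemma with $n=0$ shows that $W$ has finite potential. Since $|\phi|\le\|\Psi\|_\infty W$, dominated convergence then gives the left side.

Taking $n=0$ shows that the potential of $W$ equals a constant $u_0$ on $K$ and is at most $u_0$ everywhere. So each $H^y$ has mass at most $1$. For $y\notin K$, the inversion $\xi\mapsto\xi^*$ preserves $K$ and its boundary, and satisfies

$$
|x-\xi^*|\,|\xi-y|=|x^*-\xi|\,|x-y|.
$$

Hence $H^y$ has potential $|x-y|^{-1}$ at every $x\in K$. Subtracting $F|_K$ from both $F$ and $H$ preserves the hypothesis, so we may assume $F(K)=0$. The potentials of $F$ and $H$ agree on $K$.

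Fix $n$, and for unit $\theta$ set $\psi(\theta)=\int_{[-1,1]}L_n\,d(F_\theta-H_\theta)$. By hypothesis, $\psi$ is the restriction of a polynomial of degree at most $n$, with the parity of $n$. It is moreover the restriction of a spherical harmonic $\Psi$ of degree $n$ on $S^2$:

- For $d=2$, this holds for every such polynomial. The associated Legendre functions of degree $n$ and order $j\le n$ are nonzero at $0$ when $n-j$ is even.
- For $d=3$, both $F$ and $H$ live on $|y|\ge1$. For such $y$ and $j<n$, we have $\int_{-1}^1L_n(x)L_j(x/|y|)\,dx=0$. By Funk–Hecke, $\psi$ is orthogonal to all harmonics of degree below $n$.

Integrate (7), for this $\Psi$, against $F-H$. The left side vanishes by Fubini's theorem, since $\phi$ lives on $K$ and $|\phi|$ has bounded potential. The right side is $c_d\int\psi^2$. So $\psi=0$ for every $n$, and density of polynomials in $C[-1,1]$ finishes the proof. ∎

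### A.5 Proof of Theorem 2

For $t_\theta$ as in (1), we have

$$
\dot t_\theta^2=q(\theta,t_\theta),\qquad q(\theta,t)=|\theta|^2+2(\theta\cdot w)t+\kappa t^2.
$$

This form is nonnegative exactly when $\kappa\ge|w|^2$.

*Necessity.* Step 4 above proves (1). The law $\nu$ realizes the quadratic family $(t_\theta)$ on $[-\rho,\rho]$. Lemma 4 then gives $\kappa\ge|w|^2$ when $d=3$.

*Sufficiency.* Assume (1), and let $t$ denote the function defined there. The law $F$ has compact support, and $\dot t=(b-a)/2>0$ on $[-\rho,\rho]$. By Lemma 4, some law $\nu$ realizes $(t_\theta)$.

Symmetric forms in $a,b$ are forms in $(\theta,t)$. Integrating $\dot m_k=\dot t\sum_{j<k}a^jb^{k-1-j}$ therefore gives

$$
m_k=\tilde P_k(\theta,t)+g_k(\theta),
$$

where $\tilde P_k$ is a form of degree $k$ and $g_k$ does not depend on $z$. Since $t(\pm\rho)=(\theta\cdot w)T(\rho)\pm|\theta|S(\rho)$, the average of $\tilde P_k$ at these two values is a form of degree $k$ in $\theta$. So are $\mu_k$ and $\tau_k$, being integrals of forms against $F$ and $\nu$. By (4), $g_k$ is such a form as well.

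For $p$ in the support of $\nu$, define $z_p(\theta)\in[-\rho,\rho]$ by $t_\theta(z_p(\theta))=\theta\cdot p$. At $z=z_p(\theta)$, the interval $[a,b]$ is the projection of the ellipsoid with support function

$$
\theta\cdot(y_0+\lambda p)+\sqrt{q(\theta,\theta\cdot p)}.
$$

The restriction of $F_\theta$ to this interval has moments $\beta\big(\tilde P_k(\theta,\theta\cdot p)+g_k(\theta)\big)$, which are forms of degree $k$. This property is preserved by affine changes of coordinates. Proposition 1 thus gives a probability measure $G^p$ whose projections are these windows.

The map $p\mapsto G^p$ is weakly continuous, because its projections are. For $p\sim\nu$, each $z_p(\theta)$ is uniform on $[-\rho,\rho]$. Hence $G^p$ is a joint tunnel. ∎

### A.6 Proof of Theorem 3

Write $R_\theta(z)=Q_\theta((1+\beta z)/2)$ for $|z|\le1/\beta=1+\rho$. The left side of (1) is then $R_\theta(z\pm1)$.

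Lemma 4 provides the regular law $F^{c,\eta}$ and shows that its $(R_\theta)$ is a quadratic family, with $D\ge0$ if $d=3$. Fix $\beta\in(0,1)$. As in the proof of Lemma 4, $S>0$ on $(0,1/\beta]$, so we may choose coordinates with $R(0)=0$ and $S(1)\dot R(0)=|\theta|$. The equation $\ddot R=\kappa R+\theta\cdot v$ gives

$$
R(z\pm1)=T(1)\,\theta\cdot v+C(1)R(z)\pm S(1)\dot R(z).
$$

This is (1) with $t=S(1)R$. Its form $q(\theta,t)=S(1)^2D(\theta,t/S(1))$ is nonnegative if $d=3$, so Theorem 2 supplies a joint tunnel.

Conversely, assume (1) with $\beta\le1/2$. Both functions $x(z)=R(z\pm1)$ solve $\ddot x=\kappa x+\theta\cdot v$, where $v=\lambda w-\kappa y_0$. At $z=0$,

$$
x=\theta\cdot y_0\pm|\theta|,\qquad \dot x=\lambda|\theta|\pm\theta\cdot w.
$$

In the conserved quantity $\dot x^2-\kappa x^2-2(\theta\cdot v)x$, the terms depending on the sign sum to $\pm2|\theta|\,\theta\cdot(\lambda w-\kappa y_0-v)=0$. The remaining terms make up a quadratic form in $\theta$. So $R$ satisfies the same second-order equation, and $\dot R^2=D(\theta,R)$ with the same $D$, on both $[-1-\rho,\rho-1]$ and $[1-\rho,1+\rho]$.

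If $\beta<1/2$, these intervals overlap. If $\beta=1/2$, they meet at $0$, where the one-sided derivatives are nonnegative and have equal squares. In either case,

$$
R=R(0)C+\dot R(0)S+(\theta\cdot v)T
$$

on the whole domain, and strict monotonicity gives $S(1/\beta)\ne0$. The mean of $F_\theta$ equals $\beta S(1/\beta)R(0)$ plus a linear form, so $R(0)$ is linear in $\theta$. Thus $F$ realizes a quadratic family, and Lemma 4 identifies it as an affine image of some $F^{c,\eta}$ with $c^2-|\eta|^2\ge d-2$. ∎
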